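\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\T}{\intercal}
\newcommand{\wh}{\widehat}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bbX}{\mathbb{X}}
\newcommand{\Op}{O_{\mathbb{P}}}
\newcommand{\op}{o_{\mathbb{P}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{\bf An Elementary Proof of the Transfer Learning Rate for Spatial Autoregressive Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spatial autoregressive models are often fitted to small samples, which makes it attractive to borrow data from similar regions. Zeng, Zhong and Xu (2024) proposed the $\A$-TranSAR estimator for this purpose and stated its convergence rate. We give a short proof of that rate. A fourth-moment calculation shows that their assumptions force the number of covariates to be bounded. The rate then follows from the first-order condition of the debiasing stage, with no exponential concentration inequality and no cone argument. Read literally, the original theorem is false: it omits a nondegeneracy condition on the source design, and it admits too many tuning parameters. We supply the missing condition and prove the original bound, unchanged, for exactly those tuning sequences for which it is valid. Counterexamples show that none of these corrections can be dropped.
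\end{abstract}

\section{Introduction}\label{sec:intro}

Outcomes recorded on a map, such as county-level vote shares, tend to resemble those of their neighbors. The spatial autoregressive (SAR) model \citep{cliff1973} describes this dependence and is commonly estimated by two-stage least squares (2SLS) \citep{kelejian1998}. A single state contains few counties, so an estimate based on that state alone can be noisy. Transfer learning offers a remedy: fit the model on related source data, and then correct the fit on the target data.

In linear regression, \citet{bastani2021} studied such a two-step estimator with an $\ell_1$-penalized correction. \citet{li2022} obtained its rate with several high-dimensional sources, using restricted eigenvalue bounds, and \citet{tian2023} treated generalized linear models. \citet{zeng2024}, henceforth ZZX, carried the method to SAR models. Their main result (their Theorem~1) bounds the error of the $\A$-TranSAR estimator for a generic first-step loss. They identify the shortage of concentration inequalities for spatial data as the chief obstacle, and they build new theory to overcome it.

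This paper makes three contributions. First, we show that the assumptions of ZZX, which appear to allow a growing number $q$ of covariates, imply $q=O(1)$. Second, we use this fact to prove their bound from one first-order condition. The only probabilistic tools are the inequalities of Markov and Paley--Zygmund, so fourth moments replace sub-Gaussian tails. Their rate for the 2SLS loss follows in a few more lines. Third, we show that the printed statement needs correction. It requires a nondegenerate source design, which ZZX assume only in their Theorem~2, and two restrictions on the tuning parameter. We prove that these two restrictions are necessary and sufficient.

We now separate what is borrowed from what is new. Pairing a first-order condition with a well-chosen vector is standard for the Lasso; see the proof of Theorem~1 in \citet{koltchinskii2011}. \citet{takada2020} characterized when $\ell_1$ shrinkage leaves an initial estimate unchanged. The closest idea is due to \citet{duan2023}: an unsquared penalty toward a common center attains the better of the pooled and single-task rates. \citet{kim2026} gives a related pair of bounds. Step~2 of our proof is an instance of this principle, and Step~1 is the integrated-Hessian argument of \citet{tian2023}. To our knowledge, the dimension bound, the resulting proof and the counterexamples are new. The proofs of ZZX are in a supplement that we have not seen, so our comparison rests on their own description. We use none of their lemmas.

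Section~\ref{sec:model} gives the model and Section~\ref{sec:method} the estimator. Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} concludes. Complete proofs follow in the Supplementary Materials at the end of the paper.

\paragraph{Notations.}
We write $[n]=\{1,\dots,n\}$, and $\wedge$ and $\vee$ for minimum and maximum. The letters $c,C$ denote positive constants that do not depend on the sample sizes, and $x\lesssim y$ means $x\le Cy$. For a matrix, $\|\cdot\|_1$, $\|\cdot\|_\infty$, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the column sum, row sum, spectral and Frobenius norms. The $j$-th coordinate vector is $e_j$. Limits are taken as all sample sizes tend to infinity, and ``w.p.a.1'' means with probability approaching one.

\section{Problem and Model Settings}\label{sec:model}

There is one target dataset, indexed by $k=0$, and a fixed number $K$ of source datasets. Dataset $k$, denoted by $\mathfrak D^{(k)}$, has $n_k$ units and satisfies
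\begin{equation}\label{eq:model}
Y^{(k)}=\sum_{l=1}^p\lambda_{l0}^{(k)}W_l^{(k)}Y^{(k)}+\bX^{(k)}\beta_0^{(k)}+V^{(k)}
=\bbX^{(k)}\omega_0^{(k)}+V^{(k)} .
\end{equation}
Here $p\ge1$ is fixed, the weight matrices $W_l^{(k)}$ are nonrandom, and $\bX^{(k)}$ has $q$ columns. We allow $q$ to depend on the sample sizes, and take $q\ge2$ so that $\log q>0$. The vector $V^{(k)}$ is independent of $\bX^{(k)}$ and has i.i.d.\ centered entries with fixed variance $\sigma_k^2>0$. The full design is
\[
\bbX^{(k)}=(W_1^{(k)}Y^{(k)},\dots,W_p^{(k)}Y^{(k)},\bX^{(k)}),
\]
and $\omega_0^{(k)}\in\mathbb R^{p+q}$ collects the coefficients.

The goal is to estimate $\theta_0=\omega_0^{(0)}$, which has $s$ nonzero entries. We are given a level $h>0$ and a nonempty set $\A=\A_h$ of informative datasets, meaning that $\|\omega_0^{(k)}-\theta_0\|_1\le h$ for $k\in\A$. As in Remark~1 of ZZX, including the target in $\A$ is optional. Put $n_\A=\sum_{k\in\A}n_k$ and $\alpha_k=n_k/n_\A$, and let $\bbX^\A$ stack the matrices $\bbX^{(k)}$, $k\in\A$.

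\section{Statistical Methodology}\label{sec:method}

We recall the estimator of ZZX. The instrument matrix
\[
Q^{(k)}=(\bX^{(k)},W_1^{(k)}\bX^{(k)},\dots,W_p^{(k)}\bX^{(k)})
\]
has $d=(p+1)q$ columns. Let $\wh\pi_j^{(k)}$ be the least squares coefficient of the $j$-th column of $\bbX^{(k)}$ on $Q^{(k)}$, and let $\wh\Pi^{(k)}=(\wh\pi_1^{(k)},\dots,\wh\pi_{p+q}^{(k)})$. The fitted design is
\[
\wh\bbX^{(k)}=Q^{(k)}\wh\Pi^{(k)}=P^{(k)}\bbX^{(k)},
\]
where $P^{(k)}$ is the orthogonal projection onto the column space of $Q^{(k)}$.

\paragraph{The transferring stage}
For a loss $\ell_1$ and a tuning parameter $\lambda_\omega\ge0$, compute
\begin{equation}\label{eq:stage1}
\wh\omega\in\underset{\omega\in\mathbb R^{p+q}}{\arg\min}\ \frac1{2n_\A}\sum_{k\in\A}\ell_1(\mathfrak D^{(k)}\mid\omega)+\lambda_\omega\|\omega\|_1 .
\end{equation}

\paragraph{The debiasing stage}
For a tuning parameter $\lambda_\delta>0$, the $\A$-TranSAR estimator is
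\begin{equation}\label{eq:stage2}
\wh\theta\in\underset{\theta\in\mathbb R^{p+q}}{\arg\min}\ \frac1{2n_0}\|Y^{(0)}-\wh\bbX^{(0)}\theta\|_2^2+\lambda_\delta\|\theta-\wh\omega\|_1 .
\end{equation}

\section{Theoretical results}\label{sec:theory}

Let $\bar\ell_1^{(k)}$ be the population objective of dataset $k$. Following ZZX, we take it to be twice differentiable and identify its minimizer with the true parameter $\omega_0^{(k)}$. Let $\omega^\A$ minimize $\sum_{k\in\A}\alpha_k\bar\ell_1^{(k)}$ over $\mathbb R^{p+q}$, and set
\begin{align*}
\Sigma^{(k)}&=\int_0^1\nabla^2\bar\ell_1^{(k)}\big(\theta_0+t(\omega_0^{(k)}-\theta_0)\big)\,dt,\\
\Sigma^{\A}&=\sum_{k\in\A}\alpha_k\int_0^1\nabla^2\bar\ell_1^{(k)}\big(\theta_0+t(\omega^\A-\theta_0)\big)\,dt .
\end{align*}
We also write
\[
\Gamma^{(k)}=\frac{(\wh\bbX^{(k)})^\T\wh\bbX^{(k)}}{n_k},\qquad
z^{(k)}=\frac{(\wh\bbX^{(k)})^\T V^{(k)}}{n_k},\qquad
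r=\sqrt{\frac{\log q}{n_0}} .
\]

\subsection{Convergence rate for a generic first-step loss}\label{sec:general}

Each of the next four assumptions is implied by the assumption of ZZX with the same number. We keep only the parts that we use.

\begin{assumption}[Weights]\label{a:weights}
The matrix $S=I-\sum_l\lambda_{l0}^{(0)}W_l^{(0)}$ is invertible. The row and column sum norms of $W_1^{(0)}$ and $S^{-1}$ are bounded, and $\|W_1^{(0)}S^{-1}\|_F^2\ge cn_0$ for large $n_0$.
\end{assumption}

\begin{assumption}[Target design and errors]\label{a:design}
(1) The rows of $\bX^{(0)}$ are i.i.d.\ and centered, their covariance matrix satisfies $\lambda_{\min}(\Sigma_0)\ge c$, and their entries have fourth moments at most $C$.
(2) The entries of $V^{(0)}$ have fourth moments at most $C$.
(3) $\lambda_{\min}(\Gamma^{(0)})\ge\phi_0$ w.p.a.1, for a constant $\phi_0>0$.
\end{assumption}

\begin{assumption}[First-step error]\label{a:first}
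For positive sequences $a^{(1)}_{n_\A},a^{(2)}_{n_\A}\to0$,
\[
\|\wh\omega-\omega^\A\|_1=\Op(a^{(1)}_{n_\A}),\qquad
n_\A^{-1}\|\bbX^\A(\wh\omega-\omega^\A)\|_2^2=\Op(a^{(2)}_{n_\A}).
\]
\end{assumption}

\begin{assumption}[Instruments]\label{a:iv}
$\|Q^{(0)}\|_2\le C\sqrt{n_0}$ w.p.a.1. There are nonrandom vectors $\pi_j$ with $\|\pi_j\|_2\le C$ and
$\max_{j\in[p+q]}\|\wh\pi_j^{(0)}-\pi_j\|_2=\Op(\sqrt{\log(d)/n_0})$.
\end{assumption}

Assumption~\ref{a:iv} asks an unpenalized regression with $d$ coefficients to have Euclidean error $\sqrt{\log(d)/n_0}$, whereas the noise alone contributes $\sqrt{q/n_0}$. This is the observation behind our proof.

\begin{lemma}[The dimension is bounded]\label{lem:dim}
Under Assumptions~\ref{a:weights}, \ref{a:design} and~\ref{a:iv}:
\begin{enumerate}
\item[(i)] $q=O(1)$, and $s\ge1$ for large $n_0$;
\item[(ii)] there are constants $L,C_0$ such that $\|\Gamma^{(0)}\|_2\le L$ w.p.a.1 and
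$\PP(\|z^{(0)}\|_2>t)\le C_0r^2/t^2+o(1)$ uniformly in $t>0$.
\end{enumerate}
\end{lemma}

Write $a=a^{(2)}_{n_\A}$. Theorem~1 of ZZX asserts that
\begin{equation}\label{eq:rate}
\|\wh\theta-\theta_0\|_2^2=\Op(R),\qquad
R=\Big(\sqrt{\frac{\log q}{n_0}}\,h\Big)\wedge\Big(\frac{s\log q}{n_0}\Big)\wedge h^2+a .
\end{equation}
Its hypotheses are their Assumptions 1--4, a bounded parameter space, $q\asymp d$, $sr^2\to0$, $\lambda_\delta\gtrsim r$, and
\begin{equation}\label{eq:hessian}
\max_{k\in\A}\|(\Sigma^\A)^{-1}\Sigma^{(k)}\|_1\le\check C .
\end{equation}
Proposition~\ref{prop:sharp} below shows that these hypotheses do not suffice. Three conditions are missing.
\begin{enumerate}
\item[(C1)] \emph{The source design is nondegenerate:} $\lambda_{\min}\big((\bbX^\A)^\T\bbX^\A/n_\A\big)\ge c$ w.p.a.1.
\item[(C2)] \emph{The penalty is not too large:} $\lambda_\delta\wedge h\lesssim r+\sqrt a$.
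\item[(C3)] \emph{The penalty is not too small:} $\lambda_\delta/r\to\infty$ along every subsequence on which $(h+\sqrt a)/r\to0$.
\end{enumerate}

\begin{theorem}[Convergence rate of $\A$-TranSAR]\label{thm:main}
Suppose that Assumptions \ref{a:weights}--\ref{a:iv}, \eqref{eq:hessian}, (C1) and (C2) hold.
\begin{enumerate}
\item[(i)] There is an event $E$ with $\PP(E^c)\le C_0r^2/\lambda_\delta^2+o(1)$ such that $\|\wh\theta-\theta_0\|_2^2\,\mathbf 1_E=\Op(R)$.
\item[(ii)] If (C3) also holds, then \eqref{eq:rate} holds.
\end{enumerate}
\end{theorem}

\begin{remark}
The customary tuning is $\lambda_\delta=\kappa r$ with a large constant $\kappa$, as in \citet{li2022}. Then (C2) is automatic, and part~(i) gives the rate $R$ for every $h$, outside an event of limiting probability at most $C_0/\kappa^2$. Part~(ii) removes this event. It applies to $\lambda_\delta=\kappa r$ when $h+\sqrt a\gtrsim r$, and to $\lambda_\delta=r\vee(r^2/h)$ in all cases.
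\end{remark}

\begin{remark}
Since $(\bbX^{(k)})^\T\bbX^{(k)}\succeq n_k\Gamma^{(k)}$, condition (C1) follows from Assumption~5(iii) of ZZX. Its only role is to give $\|\wh\omega-\omega^\A\|_2^2=\Op(a)$. Without (C1), Theorem~\ref{thm:main} therefore holds with $a=(a^{(1)}_{n_\A})^2$.
\end{remark}

\begin{remark}
Bounded dimension is a consequence of the original hypotheses, so using it loses no case of the original theorem. It also explains the term $s\log q/n_0$, which sparsity does not explain because \eqref{eq:stage2} shrinks toward $\wh\omega$ and not toward zero. For example, if $\Gamma^{(0)}=I$, $z^{(0)}=0$ and $\wh\omega=\theta_0+\lambda_\delta(1,\dots,1)^\T$, then $\wh\theta=\wh\omega$. The squared error is then $(p+q)\lambda_\delta^2$, whatever $s$ may be.
\end{remark}

\subsection{Convergence rate when both stages use 2SLS}\label{sec:2sls}

Now let $\ell_1(\mathfrak D^{(k)}\mid\omega)=\|Y^{(k)}-\wh\bbX^{(k)}\omega\|_2^2$. The next assumption is part of Assumptions~5 and~6 of ZZX.

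\begin{assumption}[Sources]\label{a:source}
For each $k\in\A$, Assumptions~\ref{a:design}(3) and~\ref{a:iv} hold with dataset $k$ in place of the target.
\end{assumption}

\begin{theorem}\label{thm:2sls}
Put $a=s\log(q)/n_\A$ in $R$, (C2) and (C3). Suppose that Assumptions~\ref{a:weights}, \ref{a:design}, \ref{a:iv}, \ref{a:source} and (C2) hold, and that $\lambda_\omega\lesssim h+\sqrt a$. Then both conclusions of Theorem~\ref{thm:main} hold.
\end{theorem}

This covers $\lambda_\omega\asymp\sqrt{\log(q)/n_\A}$. It yields the bound in Theorem~2 of ZZX without their additional term involving $\log n_\A$, and without their condition $q^2h=O(1)$.

\subsection{Necessity of the corrections}\label{sec:sharp}

\begin{proposition}\label{prop:sharp}
Let $p=1$ and $q=2$.
\begin{enumerate}
\item[(i)] Take any positive sequences $h$, $a\to0$ and $\lambda_\delta\gtrsim r$ that violate (C2) or (C3). There is a model with these sequences that satisfies (C1) and all hypotheses of Theorem~1 of ZZX, and in which \eqref{eq:rate} fails.
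\item[(ii)] There is a model that satisfies (C2), (C3) and all hypotheses of Theorem~1 of ZZX, and in which \eqref{eq:rate} fails.
\end{enumerate}
\end{proposition}

Thus (C1) cannot be dropped. Given (C1), Theorem~\ref{thm:main}(ii) covers every tuning sequence for which the original assertion is true.

\section{Conclusion}\label{sec:conclusion}

Under the assumptions of ZZX, the debiasing stage is a well-conditioned quadratic problem of bounded dimension. Once the penalty dominates the score, its error is at most a constant times the smaller of the penalty level and the first-step error. This accounts for every term of the $\A$-TranSAR rate. We have not treated the source detection theorem of ZZX. A theory in which $q$ diverges would require a replacement for Assumption~\ref{a:iv} or a penalized instrument regression, and remains a topic for further work.

\section*{Supplementary Materials}

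We drop the index $0$ from target data, writing $n,Y,\bX,V,Q,P,\Gamma,z$ and so on. The columns of $\bX$ are $X_1,\dots,X_q$. We use the inequality of \citet{paley1932}: if $T\ge0$ and $0<\EE T^2<\infty$, then $\PP(T\ge\EE T/2)\ge(\EE T)^2/(4\EE T^2)$.

\subsection*{S.1\quad Proof of Lemma~\ref{lem:dim}}

(i) Let $G=W_1S^{-1}$, so that $W_1Y=G(\bX\beta_0+V)$. Assumption~\ref{a:weights} gives $\|G\|_F^2\ge cn$ and $\|G\|_2^2\le\|G\|_1\|G\|_\infty\le C$. Keep $\bX$, replace $V$ by an independent copy $V'$, and let $\wh\pi_1'$ be the resulting coefficient. It has the same law as $\wh\pi_1$. With $U=G(V-V')$, the normal equations give $Q^\T U=Q^\T Q(\wh\pi_1-\wh\pi_1')$. Since $\bX$ is a block of $Q$, Assumption~\ref{a:iv} yields
\begin{equation}\label{eq:T}
T:=\|\bX^\T U\|_2^2\le\|Q\|_2^4\,\|\wh\pi_1-\wh\pi_1'\|_2^2=\Op(n\log d).
\end{equation}
On the other hand, $U$ is independent of $\bX$, and each $X_j$ has independent centered entries with bounded fourth moments. Hence
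\begin{align*}
\EE T&=\operatorname{tr}(\Sigma_0)\,\EE\|U\|_2^2=2\sigma^2\operatorname{tr}(\Sigma_0)\|G\|_F^2\gtrsim qn,\\
\EE T^2&\le q\sum_{j=1}^q\EE(X_j^\T U)^4\lesssim q^2\,\EE\|U\|_2^4\lesssim q^2\,\EE\|V-V'\|_2^4\lesssim q^2n^2 .
\end{align*}
By the Paley--Zygmund inequality, $T\ge cqn$ with probability bounded away from zero. Comparing with \eqref{eq:T} gives $q\lesssim\log d=\log((p+1)q)$. So $q$ and $d$ are bounded.

If $\theta_0=0$ along a subsequence, then $Y=V$ there, and
\[
\EE\Gamma_{11}=\EE\|PW_1V\|_2^2/n\le\sigma^2d\,\|W_1\|_2^2/n\to0 .
\]
This contradicts Assumption~\ref{a:design}(3), so $s\ge1$ for large $n$.

(ii) As $q$ is bounded, Assumption~\ref{a:iv} gives $\|\wh\Pi\|_2\le C$ w.p.a.1. Since $\wh\bbX=Q\wh\Pi$, we have $\|\Gamma\|_2\le L$ and $\|z\|_2\le C\|Q^\T V\|_2/n$ w.p.a.1. On the event $\|Q\|_2\le C\sqrt n$, which depends only on $\bX$,
\[
\EE(\|Q^\T V\|_2^2\mid\bX)=\sigma^2\|Q\|_F^2\lesssim n .
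\]
Markov's inequality and $1/n\lesssim r^2$ complete the proof. \qed

\subsection*{S.2\quad Proof of Theorem~\ref{thm:main}}

\paragraph{Step 1: the transferring stage.}
Gradients vanish at minimizers, so integrating the Hessians along segments gives
\[
\Sigma^\A(\omega^\A-\theta_0)=-\sum_{k\in\A}\alpha_k\nabla\bar\ell_1^{(k)}(\theta_0)=\sum_{k\in\A}\alpha_k\Sigma^{(k)}(\omega_0^{(k)}-\theta_0).
\]
By \eqref{eq:hessian}, $\|\omega^\A-\theta_0\|_1\le\check Ch$. By Assumption~\ref{a:first} and (C1), $\|\wh\omega-\omega^\A\|_2^2=\Op(a)$. Therefore
\begin{equation}\label{eq:pilot}
\|\wh\omega-\theta_0\|_2=\Op(h+\sqrt a).
\end{equation}

\paragraph{Step 2: the debiasing stage.}
We work on the event $\phi_0I\preceq\Gamma\preceq LI$, which holds w.p.a.1. Let $u=\wh\theta-\theta_0$. Because $P$ is an orthogonal projection, $\wh\bbX^\T\bbX=\wh\bbX^\T\wh\bbX$, and so $\wh\bbX^\T Y/n=\Gamma\theta_0+z$. The first-order condition for \eqref{eq:stage2} is thus
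\begin{equation}\label{eq:kkt}
\Gamma u=z-\lambda_\delta g,\qquad \|g\|_\infty\le1,\qquad \langle g,\wh\theta-\wh\omega\rangle=\|\wh\theta-\wh\omega\|_1 .
\end{equation}
Taking norms, and recalling that $q$ is bounded, we get
\begin{equation}\label{eq:safe}
\|u\|_2\le\phi_0^{-1}\big(\|z\|_2+\sqrt{p+q}\,\lambda_\delta\big)\lesssim\|z\|_2\vee\lambda_\delta .
\end{equation}
Let $E=\{\|z\|_2\le\lambda_\delta\}$. By Lemma~\ref{lem:dim}(ii), $\PP(E^c)\le C_0r^2/\lambda_\delta^2+o(1)$. On $E$, condition \eqref{eq:kkt} gives
$\langle\Gamma u,\wh\theta-\wh\omega\rangle\le(\|z\|_\infty-\lambda_\delta)\|\wh\theta-\wh\omega\|_1\le0$.
Since $u=(\wh\theta-\wh\omega)+(\wh\omega-\theta_0)$, it follows that, on $E$,
\begin{equation}\label{eq:contract}
\phi_0\|u\|_2^2\le\langle\Gamma u,u\rangle\le\langle\Gamma u,\wh\omega-\theta_0\rangle\le L\|u\|_2\|\wh\omega-\theta_0\|_2 .
\end{equation}

\paragraph{Step 3: the smaller of the two bounds.}
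Put $\rho=(r\wedge h)+\sqrt a$. Since $s\ge1$, each of $rh$, $sr^2$ and $h^2$ is at least $(r\wedge h)^2$, so $\rho^2\le2R$. By (C2), $\lambda_\delta\wedge h\lesssim h\wedge(r+\sqrt a)\le\rho$. Now \eqref{eq:safe}, \eqref{eq:contract} and \eqref{eq:pilot} give
\[
\|u\|_2\mathbf 1_E\lesssim\lambda_\delta\wedge\|\wh\omega-\theta_0\|_2=\Op\big((\lambda_\delta\wedge h)+\sqrt a\big)=\Op(\rho).
\]
This proves (i).

For (ii), note that $\|u\|_2\mathbf 1_{E^c}\lesssim\|z\|_2=\Op(r)$ by \eqref{eq:safe}. Fix $\varepsilon>0$. By (C3), there is $\eta\in(0,1)$ such that each large $n$ satisfies $h+\sqrt a\ge\eta r$ or $C_0r^2/\lambda_\delta^2\le\varepsilon$. In the first case $r\le\rho/\eta$, so the bound on $E^c$ is also $\Op(\rho)$. In the second case $\PP(E^c)\le\varepsilon+o(1)$. As $\varepsilon$ is arbitrary, $\|u\|_2=\Op(\rho)$. \qed

\subsection*{S.3\quad Proof of Theorem~\ref{thm:2sls}}

Steps 2 and 3 use the first stage only through \eqref{eq:pilot}, so it suffices to prove that bound. The first-order condition for \eqref{eq:stage1} is
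\[
\Big(\sum_{k\in\A}\alpha_k\Gamma^{(k)}\Big)(\wh\omega-\theta_0)
=\sum_{k\in\A}\alpha_k\big\{z^{(k)}+\Gamma^{(k)}(\omega_0^{(k)}-\theta_0)\big\}-\lambda_\omega g,
\qquad\|g\|_\infty\le1 .
\]
By Assumption~\ref{a:source}, the matrix on the left has smallest eigenvalue at least $c$ w.p.a.1. As $q$ is bounded, the proof of Lemma~\ref{lem:dim}(ii) applies to each $k\in\A$. It gives $\|\Gamma^{(k)}\|_2=\Op(1)$ and $\alpha_k\|z^{(k)}\|_2=\Op(\sqrt{n_k}/n_\A)=\Op(n_\A^{-1/2})$. Since $K$ is fixed and $s\ge1$,
\[
\|\wh\omega-\theta_0\|_2=\Op(n_\A^{-1/2}+h+\lambda_\omega)=\Op(h+\sqrt a),
\]
which is \eqref{eq:pilot}. \qed

\subsection*{S.4\quad Proof of Proposition~\ref{prop:sharp}}

\paragraph{The target.}
Let $W$ be the cyclic shift matrix of order $n\ge3$, and let the spatial coefficient $\lambda$ range over $[-1/2,1/2]$. Then $W$ has zero diagonal, $(I-\lambda W)^{-1}$ has row and column sum norms at most $2$, and the singular values of $W(I-\lambda W)^{-1}$ lie in $[2/3,2]$. Let $\bX$ have independent uniform $\pm1$ entries, let $V\sim N(0,I)$, and take $\theta_0=(0,1,0)^\T$. Thus $Y=X_1+V$ and $s=1$.

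The matrix $Q=(X_1,X_2,WX_1,WX_2)$ satisfies $1\le\|Q\|_2/\sqrt n\le2$. Also $Q^\T Q/n\to I_4$ in probability, because its off-diagonal entries are centered with variance $1/n$. Since $WY=Qe_3+WV$, we obtain $\wh\Pi=(e_3,e_1,e_2)+\Op(n^{-1/2})$. Consequently
\[
\Gamma=I_3+\op(1),\qquad z=\Op(n^{-1/2}),\qquad \sqrt n\,z_2=X_1^\T V/\sqrt n\sim N(0,1).
\]

\paragraph{The source.}
Take $\A=\{1\}$, with an independent source of the same form. It has size $N=n\vee\lceil1/a\rceil$ and parameter $\omega_0^{(1)}=\theta_0+te_2$, where $0\le t\le h\wedge1$. Use $\lambda_\omega=0$ and the loss $\ell_1=\|Y^{(1)}-\bbX^{(1)}\omega\|_2^2$, with population objective $\EE\ell_1/(2N)$.

The matrix $(\bbX^{(1)})^\T\bbX^{(1)}/N$ has mean $\operatorname{diag}((1+t)^2+1,1,1)$, and the vector $(\bbX^{(1)})^\T V^{(1)}/N$ has mean zero. All their entries have variance $O(1/N)$. Hence (C1) holds, $\omega^\A=\omega_0^{(1)}$, and
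\[
\wh\omega=\theta_0+te_2+\Op(N^{-1/2}),\qquad \sqrt N\,\wh\omega_3\xrightarrow{d}N(0,1).
\]
So Assumption~\ref{a:first} holds with $a^{(2)}_{n_\A}=a$. With one source, $(\Sigma^\A)^{-1}\Sigma^{(1)}=I$. All hypotheses of ZZX are therefore met, including sub-Gaussianity. Finally, when $\Gamma$ is positive definite, \eqref{eq:kkt} shows that
\begin{equation}\label{eq:stick}
\|z-\Gamma(\wh\omega-\theta_0)\|_\infty\le\lambda_\delta\quad\Longrightarrow\quad\wh\theta=\wh\omega .
\end{equation}

\paragraph{Failure of (C2).}
Pass to a subsequence on which $(\lambda_\delta\wedge h)/(r+\sqrt a)\to\infty$, and take $t=(\lambda_\delta\wedge h\wedge1)/2$. Then $r+\sqrt a=o(t)$, so the norm in \eqref{eq:stick} equals $t(1+\op(1))$ and is at most $\lambda_\delta$ w.p.a.1. Hence $\|\wh\theta-\theta_0\|_2=t(1+\op(1))$, while $\sqrt R\le r+\sqrt a=o(t)$.

\paragraph{Failure of (C3).}
Take $t=0$, and pass to a subsequence on which $h+\sqrt a=o(r)$ and $\sqrt n\lambda_\delta\le C$. The event $\sqrt n\,z_2>C+1$ has a fixed positive probability. On it, \eqref{eq:kkt} gives $\|\Gamma(\wh\theta-\theta_0)\|_2\ge n^{-1/2}$. But $\Gamma=I_3+\op(1)$ and $\sqrt R\le h+\sqrt a=o(n^{-1/2})$. This proves (i).

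\paragraph{Failure of (C1).}
Take $t=0$, $a=n^{-2}$, $h=n^{-1}$ and $\lambda_\delta=1$. Then $N=n^2$, and (C2) and (C3) hold. Multiply the second covariate of the source by $n^{-1/2}$. Its true coefficient is zero, so $Y^{(1)}$, $\omega^\A$ and the fitted values do not change, while $\wh\omega_3$ is multiplied by $\sqrt n$. Assumption~\ref{a:first} holds with $a^{(1)}_{n_\A}=n^{-1/2}$ and the same $a$, and the other hypotheses of ZZX are unaffected. By \eqref{eq:stick}, $\wh\theta=\wh\omega$ w.p.a.1. Thus $\sqrt n\,(\wh\theta-\theta_0)_3\xrightarrow{d}N(0,1)$, while $R\le2n^{-2}$. This proves (ii). \qed

\end{document}
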